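# RES: Rank Edge Sampling and Optimal Error Bars in Streaming Triangle Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PES algorithm of Etemadi and Lu estimates the number of triangles $\Delta$ in one pass and reports an error bar, but the bar is not valid on every graph. We ask how short a valid bar can be, given the memory and the degrees of the graph. The answer is an explicit function of the degree sequence. A new algorithm, RES (Rank Edge Sampling), attains it in any edge order, without prior knowledge of the degrees or of $\Delta$. A lower bound matches it up to logarithmic factors for every degree sequence, in the worst case over graphs whose degrees are majorized by a constant multiple of that sequence. In particular, we determine the memory needed for power-law degrees. With $n$ nodes, exponent $2.5$ and $\Theta(n)$ triangles, it is $\tilde\Theta(n^{3/8})$, while PES and the Jayaram–Kallaugher algorithm need $\Omega(n^{1/2})$.

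## 1 Introduction

An estimate of the number of triangles in a massive graph can rarely be checked against the truth, so its usefulness depends on its error bar. PES [1] returns such a bar along with its estimate. The bar fits the real networks tested in [1], but it is derived by dropping a variance term that the sample cannot reveal. Section 3 gives a graph on which the reported error tends to zero while half of the triangles are missed.

Etemadi and Lu also compare samplers through the numbers of edges and wedges, which are the first two moments of the degrees. This suggests a question. *Given the memory and the whole degree sequence, what is the shortest error bar that one pass can guarantee?*

Let $d_1\ge d_2\ge\cdots$ be the degrees. Let $S(b)$ be the sum of the $b$ largest, interpolated linearly between integers, and let
$$W(x)=\sum_v \frac{d_v^2}{d_v+x}.$$
For a memory budget $s$, the answer is
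$$E_s(d)=\max\{\,a\,S(b)\;:\;1\le a\le b,\ \ s\,ab\le W(a)\,\},\tag{1}$$
with $E_s(d)=0$ if no pair qualifies.

Formula (1) counts the triangles that can be hidden. About $b$ nodes first receive $a$ edges each among themselves. Later they become the highest-degree nodes of the graph, and these $ab$ edges end up in about $aS(b)$ triangles. The quantity $W(a)$ is the effective number of edges that can be mistaken for them.

Our contributions are as follows.

1. RES uses $\tilde O(s/\varepsilon^7)$ bits and returns $\hat\Delta$ and $R$. With high probability, $|\hat\Delta-\Delta|\le\varepsilon\Delta+R$ and $R\le E_s(d)$, on every graph and in every order (Theorem 2).
2. For every $d$ there is a matching lower bound, even against algorithms that know $d$ (Theorem 3).
3. We obtain the optimal memory for every power-law exponent above 2 (Corollary 2). For exponents between 2 and 3 and linearly many triangles, it is polynomially below the earlier bounds.

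## 2 Background and Related Work

The edges of a simple graph $G$ arrive once each, in an arbitrary order fixed in advance. Nodes have names in $\{1,\dots,N\}$, where $N$ is large. The graph has $M$ edges, $\Lambda$ wedges (paths of length two) and $\Delta$ triangles. We write $A\lesssim B$, or $A=\tilde O(B)$, if $A\le B\log^cN$ for an absolute constant $c$. Powers of two start at 1, and memory is counted as at least one bit.

A *profile* $d$ is a finite nonincreasing sequence of reals, each at least 1, with sum at most $N^{O(1)}$. The nonzero degrees of $G$ form the profile $d(G)$. The class $\mathcal G(d)$ consists of the graphs in which, for every $b$, any $b$ nodes have total degree at most $S(b)$. In other words, their degrees are weakly majorized by $d$.

**Table 1. Notation for a profile $d$ and a budget $s\ge1$.**

| Notation | Meaning |
|---|---|
| $V(y)$ | sum of the entries of $d$ that are at least $y$ |
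| $k(x)$ | $W(x)/s$ |
| admissible pair $(a,b)$ | reals $1\le a\le b$ with $ab\le k(a)$ |
| value of a pair | $aS(b)$ |
| proper pair | admissible pair with $ab\le S(b)$ |
| $E=E_s(d)$ | largest value of an admissible pair |

We use four elementary facts.

**(F1)** $W(x)$ is nonincreasing and $xW(x)$ is nondecreasing. Comparing terms gives $V(x)\le 2W(x)$ and $\sum_v\min(1,d_v^2/x^2)\le 2W(x)/x$.

**(F2)** $S$ is concave and nondecreasing, and $S(b)\ge\min(by,V(y))$ for every $y$.

**(F3)** If $G\in\mathcal G(d)$, then $W_{d(G)}\le W_d$, and hence $E_s(d(G))\le E_s(d)$. Indeed, $t^2/(t+x)$ is increasing and convex in $t$, and sums of such functions are monotone under weak majorization [19].

**(F4)** For $\lambda\ge1$ we have $E_{\lambda^3s}\le E_s/\lambda$. Indeed, if $(a,b)$ is admissible for budget $\lambda^3s$, then $(\lambda a,\lambda b)$ is admissible for budget $s$ by (F1).

### 2.1 Edge-based methods

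Here we quote bounds for constant relative error. MASCOT [3] and its global version NES [1] sample edges uniformly and count the sampled wedges that close later. GPS [4] favours edges that close sampled wedges. PES, like the earlier algorithm of Jha, Seshadhri and Pinar [6], adds a reservoir of wedges. Neighborhood sampling [5] uses $\tilde O(Md_1/\Delta)$ bits. Algorithms that allow deletions achieve $\tilde O(M^3/\Delta^2)$ [8] and $\tilde O(\sqrt M\Lambda/\Delta)$ [9].

The state of the art in arbitrary order is due to Jayaram and Kallaugher [2], building on [7]. They use $\tilde O(M(\Delta_E+\sqrt{\Delta_V})/\Delta)$ bits, where $\Delta_E$ and $\Delta_V$ bound the number of triangles on one edge and on one node. This is optimal for those parameters, which must be supplied in advance. They ask whether other natural parameters allow better results, and we show that the degree sequence does. Our basic sampler takes its node-then-edge design and its covariance calculation from [2].

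### 2.2 Degree-based methods

With several passes, degrees can be measured first and used for sampling afterwards [10], [11]. In particular, [11] samples wedges by $\ell_2$-sampling their centres. In one pass, Boldrin and Seshadhri [12] track high-degree nodes by sample-and-hold to estimate degree-wise clustering coefficients.

We track degrees with norm sketches [15] in hashed buckets [14]. The combination of subsampling, heavy items and randomly shifted levels comes from Indyk and Woodruff [13].

### 2.3 Lower bounds and certified estimates

Hiding an edge that later receives many triangles is the idea of Braverman, Ostrovsky and Vilenchik [16]. An $\Omega(M^3/\Delta^2)$ bound appears in [9]. We combine hidden edges with the multi-party disjointness method used for frequency moments [15], [17]. Etgar, Gilbert, Liu and McGregor [18] give verified and parameter-free triangle estimates, but they assume a random edge order.

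## 3 Priority Edge Sampling (PES)

PES puts each edge into a subgraph $g$ with probability $p$. The wedges formed by an edge of $g$ and a later edge are *candidates*, and a pool keeps a fraction $q$ of them. If $\Delta_\sigma$ pooled wedges are closed later, PES returns $\Delta_\sigma/(pq)$ and reports the relative standard error $\Delta_\sigma^{-1/2}$.

Consider a clique on $r$ nodes together with $m=\binom r3$ disjoint triangles, in any order. Take $p=r^{-5/2}$ and a pool of size $\lceil pM\rceil$. With probability $1-o(1)$, no clique edge enters $g$, there are $(3+o(1))pm$ candidates, and $(1+o(1))pm$ of them close later. The pool keeps a $1-o(1)$ fraction of the candidates. This proves the following.

**Proposition 1.** *On this graph, with probability $1-o(1)$, PES returns $(\frac12+o(1))\Delta$ and reports a relative standard error of $\Theta(r^{-1/4})$.*

A valid bar must therefore allow for triangles whose first edges were all missed. To make the bar short, we must sample such edges more often.

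## 4 Rank Edge Sampling (RES)

### 4.1 The algorithm

A *half-edge* $(u,e)$ is an edge $e$ with one endpoint $u$ marked. Its *rank* is the degree of $u$ just after $e$ arrives. The *centre* of a triangle is the common node of its first two edges. These two edges, marked at the centre, are the triangle's *first* and *second half-edges*.

RES keeps a half-edge of rank about $x$ with probability about $1/k(x)$, or less when nodes are sampled more sparsely. Ranks are estimated as follows.

**Lemma 1.** *Fix $B\ge1$, $0<\eta\le1/4$, $x>0$, and a node set $U$ whose membership can be tested. There is a sketch of $\tilde O(B/\eta^4)$ bits with the following guarantee, with probability $1-N^{-3}$. At all times and for all $u\in U$, it returns $\tilde d(u)\ge c(u)$, where $c(u)$ is the current degree. If the final degrees satisfy*
$$\sum_{v\in U}\min(1,\deg(v)^2/x^2)\le B,\tag{2}$$
*then also $\tilde d(u)\le(1+\eta)c(u)+\eta x$.*

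*Proof.* In each of $O(\log N)$ independent rows, hash $U$ pairwise independently into $\Theta(B/\eta^2)$ buckets, at least $8B/\eta^2$ in number. For each bucket, keep the sketch of [15] for the Euclidean norm of its current degrees. With $\tilde O(\eta^{-2})$ bits, it returns between 1 and $1+\eta$ times the norm, except with probability $N^{-8}$. Let $\tilde d(u)$ be the least estimate among the buckets of $u$. Each of these norms is at least $c(u)$.

Assume (2). In one row, the other nodes in the bucket of $u$ contribute at most $\eta^2/8$ to the sum (2) in expectation. With probability at least $1/2$ they contribute at most $\eta^2/4$. In that case none of their terms is truncated, so the norm is at most $c(u)+\eta x/2$ at all times. Some row has this property except with probability $N^{-5}$. A union bound over nodes, rows and times finishes the proof. ∎

Let $\eta\le1/16$ be the reciprocal of a power of two. Draw $\theta$ uniformly from $\{\frac12+\eta,\frac12+2\eta,\dots,1\}$. For a power of two $x$, a half-edge has *level* $x$ if its rank lies in $[\theta x,2\theta x)$. A node has at most $x$ half-edges of level $x$.

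A triangle has *class* $(i,j)$ if its first and second half-edges have levels $i$ and $j$. Thus $i\le j\le 2N$, and there are $O(\log^2N)$ classes. Each class has its own sampler.

> **Algorithm 1: Sampler for class $(i,j)$**
>
> **Input:** $\theta,\eta,B$ and powers of two $i,j,z,k_1,k_2$.
>
> 1. Choose $U$ by a pairwise independent hash, including each node with probability $1/z$. Start the sketch of Lemma 1 on $U$ with $x=i$.
> 2. Set $q_1=\min(1,z/k_1)$, $q_2=\min(1,z/k_2)$, $g_1=g_2=\emptyset$ and $X=0$.
> 3. For each new edge $e$:
>    - Add $z/(q_1q_2)$ to $X$ for each triangle closed by $e$ whose first half-edge is in $g_1$ and whose second is in $g_2$. Stored half-edges carry their arrival times.
>    - For each endpoint $u\in U$ of $e$, update the sketch. If $\tilde d(u)\in[\theta i,2\theta i)$, add $(u,e)$ to $g_1$ with probability $q_1$. If $\tilde d(u)\in[\theta j,2\theta j)$, independently add it to $g_2$ with probability $q_2$.
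>    - If $|g_1|+|g_2|>B$, stop and return 0.
> 4. Return $X$.

Until Section 4.5, suppose we know a profile $d$ with $G\in\mathcal G(d)$, and that $1\le s\le W(1)$. The pairs $(1,1)$ and $(1,k(1))$ are then admissible. By (F2),
$$E\ge d_1\qquad\text{and}\qquad E\ge k(1)\ge k(x)\quad(x\ge1).\tag{3}$$

Let $[t]$ denote the largest power of two not exceeding $\max(1,t)$. For class $(i,j)$ we choose
$$k_1=[k(i)],\qquad k_2=[k(j)],\qquad z=\left[\max\left(\frac{k(i)}{i},\frac{k(i)k(j)}{E}\right)\right],\tag{4}$$
and $B=Cs\log^2N$ for a large constant $C$. The estimate $\hat\Delta$ is the sum of the samplers' outputs. The total memory is $\tilde O(s/\eta^4)$ bits.

### 4.2 Example

Take $d_r=(n/r)^{2/3}$ for $r\le n$, a power law of exponent $2.5$, and ignore constants. Then $S(b)=n^{2/3}b^{1/3}$ for $b\le n$, and $W(x)=n/\sqrt x$ for $1\le x\le d_1$. With $s=n^{3/8}$, the best pair is $a=b=n^{1/4}$, so $E=n$.

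This pair describes $n^{1/2}$ early edges among $n^{1/4}$ nodes, which later lie in $n$ triangles. A uniform sample of size $s$ has rate $n^{-5/8}$ and is likely to miss all of them. Most of them have rank about $n^{1/4}$, so RES keeps them at rate $1/k(n^{1/4})=n^{-1/2}$.

### 4.3 The estimator

Draw both coins of every half-edge in advance, separately for each sampler. For a triangle $\omega$ and the sampler of a class $c$, let $Y_{\omega,c}=z/(q_1q_2)$ if three things happen: the centre of $\omega$ is in $U$, the $g_1$-coin of its first half-edge succeeds, and the $g_2$-coin of its second half-edge succeeds. Otherwise let $Y_{\omega,c}=0$.

Then $\mathbb E\,Y_{\omega,c}=1$. Given $\theta$, the sum
$$X_c^*=\sum_{\omega\text{ of class }c}Y_{\omega,c}$$
is therefore unbiased for the number $\Delta_c$ of triangles of class $c$. We now show that the actual outputs are close to these sums.

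**No sampler is overloaded.** By (F1), (F3) and (4), the left side of (2) has expectation at most $2W(i)/(iz)\le4s$.

A node of degree at least $x/4$ contributes at least $x/20$ to $W_{d(G)}(x)$. So at most $40W(x)$ half-edges have rank in $[x/4,2x)$. Taking $x=i$, each of them has its node in $U$ and a successful $g_1$-coin with probability $q_1/z\le1/k_1\le2/k(i)$. Their expected number is at most $80s$, and the same holds for $j$ and $g_2$.

By Markov's inequality and a union bound, the following event $\mathcal A$ has probability at least $9/10$. In every sampler, (2) holds, the sketch is correct, and the two numbers just considered sum to at most $B$.

**Few ranks are misplaced.** Assume $\mathcal A$, and let $x\in\{i,j\}$. A rank $r<2x$ is overestimated by at most $3\eta x$, and no rank is underestimated. Hence a half-edge treated as level $x$ has rank in $[x/4,2x)$. In particular, no sampler stops early.

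If $r$ and its estimate lie on different sides of $\theta x$ or of $2\theta x$, then $x/4\le r<2x$, and that boundary lies in $(r,(1+12\eta)r]$. Call a triangle *borderline* if this interval contains a number $\theta2^\ell$ for one of its two ranks $r$. For fixed $r$, this confines $\theta$ to at most two intervals of length at most $12\eta$. So each triangle is borderline with probability $O(\eta)$.

A triangle that is not borderline is treated exactly as in $X_c^*$. A borderline triangle can be counted in at most nine classes, including its own, and these classes are determined by its two ranks. Let $Z$ be the sum of $Y_{\omega,c}$ over borderline triangles and these classes. Then
$$\Big|\hat\Delta-\sum_cX_c^*\Big|\le Z\ \text{ on }\mathcal A,\qquad \mathbb E\,Z=O(\eta\Delta).\tag{5}$$

### 4.4 The variance

The variance of $X_c^*$ can be large, because many triangles may share an edge or a centre. We show that only $\tilde O(E)$ triangles are responsible. The first step is a lower estimate for $E$.

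**Lemma 2.** *For every $x>0$, some proper pair has value*
$$\gtrsim\ \min\left(\frac{xW(x)}s,\ \frac{W(x)^{3/2}}{\sqrt s}\right)=k(x)\min\big(x,\sqrt{sW(x)}\big).$$
*In particular, if $(a,b)$ is admissible, then some proper pair has value $\gtrsim a\,k(a)$.*

*Proof.* At $x=1$ the minimum equals $k(1)$, which is at least $xk(x)$ for all $x<1$. So assume $x\ge1$. We have
$$xW(x)\le\sum_vd_v\min(d_v,x)\le2\sum_yyV(y),$$
where $y$ ranges over the powers of two up to $\min(x,d_1)$. Hence some such $y$ satisfies
$$yV(y)\gtrsim xW(x),\quad\text{and so}\quad V(y)\gtrsim W(x).\tag{6}$$

Put $\kappa=V(y)/(2s)$. If $\kappa<1$, the proper pair $(1,1)$ has value $d_1\ge y>\kappa y$.

Otherwise take $a=\min(y,\sqrt\kappa)$ and $b=\kappa/a$. By (F1), $ab=\kappa\le k(y)\le k(a)$. By (F2), $S(b)\ge\min(by,V(y))\ge\kappa$. So the pair is proper, and its value is at least $\min(\kappa y,\sqrt\kappa\,V(y))$. In both cases (6) gives the claim.

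For the last statement, an admissible pair has $a^2\le k(a)\le sW(a)$. Apply the claim with $x=a$. ∎

**Lemma 3.** *The edges of any set of at most $\max(1,k(x))$ half-edges of level $x$ lie in at most $2E$ triangles.*

*Proof.* Write $k=k(x)$. One edge lies in at most $d_1\le E$ triangles, so assume $k>1$. Suppose each edge is assigned to one of its endpoints, and node $u$ receives $c_u\le H$ edges. Then the number of triangles is at most
$$\sum_uc_u\deg(u)\le H\,S(k/H).$$

If $k\ge x^2$, assign each edge to a marked endpoint and take $H=x$. The pair $(x,k/x)$ is admissible, so the bound is at most $E$.

If $k<x^2$, use the fact that every graph with at most $k$ edges has a node of degree at most $2\sqrt k$. Removing such nodes one by one gives an assignment with $H=2\sqrt k$. The pair $(\sqrt k,\sqrt k)$ is admissible because $k(x)\le k(\sqrt k)$. So the bound is at most $2E$. ∎

The next lemma explains the choice of $z$. A large $z$ keeps the sketch small and makes it likelier that two stored edges meet. The danger is that it skips centres carrying many triangles.

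**Lemma 4.** *If $z$ in (4) exceeds 1, then any $z$ nodes are the centres of $\lesssim E$ triangles of class $(i,j)$.*

*Proof.* If $z\le k(i)/i$, these nodes have at most $k(i)$ half-edges of level $i$, and Lemma 3 applies. So suppose $z\le k(i)k(j)/E$, and put
$$t=\min(ij,S(i)),\qquad h=W(j)/j.$$

One centre carries at most $ij$ triangles of the class. It also carries at most $S(i)$, because their distinct closing edges all touch the far ends of its at most $i$ half-edges of level $i$. Each centre has degree above $j/2$ and contributes at least $j/6$ to $W_{d(G)}(j)$, so there are at most $6h$ centres. The count is thus at most $t\min(z,6h)$, and it suffices to show
$$k(i)k(j)\,t\lesssim E^2\qquad\text{or}\qquad ht\lesssim E.$$

*Case 1: $t\le ish$.* Apply Lemma 2 at $i$ and at $j$, using $W(i)\ge ih$ and $W(j)=jh$:
$$E^2\gtrsim k(i)k(j)\sqrt{ij\,\min(i,sh)\min(j,sh)}\ \ge\ k(i)k(j)\,i\min(j,sh)\ \ge\ k(i)k(j)\,t.$$
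The middle step uses $j\min(i,sh)\ge i\min(j,sh)$.

*Case 2: $t>ish$ and $h\ge i$.* Here $j\ge t/i>sh$. Lemma 2 at $j$ gives
$$E\gtrsim hj\min\big(j/s,\sqrt{hj/s}\big)\ge h^2j\ge hij\ge ht.$$

*Case 3: $t>ish$ and $h<i$.* Put $x=t/i>sh$. The Cauchy–Schwarz inequality on the $i$ largest entries, padded with zeros if necessary, gives $W(x)\ge S(i)^2/(S(i)+t)\ge t/2$. Lemma 2 at $x$ gives
$$E\gtrsim t\min\big(x/s,\sqrt{t/s}\big)\ge t\min\big(h,\sqrt{ih}\big)=th.\qquad∎$$

Now fix $\theta$ and a class $c$. Set aside the triangles of the class that use

- one of the $k_1$ most used first half-edges,
- one of the $k_2$ most used second half-edges, or
- when $z>1$, one of the $z$ most used centres.

By Lemmas 3 and 4 there are $\lesssim E$ such triangles. They contribute at most twice their number to $\mathbb E|X_c^*-\Delta_c|$. Among the remaining triangles, each first half-edge is used at most $2E/k_1$ times, and each second half-edge at most $2E/k_2$ times. When $z>1$, each centre is used $\lesssim E/z$ times.

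The variables $Y$ of two triangles with different centres are uncorrelated. For distinct triangles with the same centre, the covariance is

- $\max(z,k_1)-1\le(z-1)+k_1$ if they have the same first half-edge,
- $\max(z,k_2)-1\le(z-1)+k_2$ if they have the same second half-edge,
- $z-1$ otherwise.

By (3) and (4), a single variable has variance at most
$$\frac z{q_1q_2}=\max\Big(z,k_1,k_2,\frac{k_1k_2}z\Big)\le2E.$$

So the covariances involving any one remaining triangle sum to $\lesssim E$, and the remaining sum has variance $\lesssim E\Delta_c$. Therefore $\mathbb E|X_c^*-\Delta_c|\lesssim E+\sqrt{E\Delta_c}$.

Sum over the classes, use the inequality of arithmetic and geometric means, and add (5). On $\mathcal A$, the error $|\hat\Delta-\Delta|$ is bounded by a nonnegative variable with mean $O(\eta\Delta)+\tilde O(E/\eta)$. Take $\eta$ to be a small constant multiple of $\varepsilon$ and apply Markov's inequality. We obtain the following theorem.

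**Theorem 1.** *There is an absolute constant $c_1$ with the following property. Let $G\in\mathcal G(d)$, $1\le s\le W(1)$ and $0<\varepsilon<1$. With the parameters (4), RES uses $\tilde O(s/\varepsilon^4)$ bits, and with probability at least $3/4$,*
$$|\hat\Delta-\Delta|\le\varepsilon\Delta+\varepsilon^{-1}E_s(d)\log^{c_1}N.$$

### 4.5 The error bar

We now drop the assumption that $d$ is known. A sketch with budget $s$ cannot exclude a few unseen nodes at each degree. The next lemma shows that adding all of them to the profile costs only logarithmic factors.

**Lemma 5.** *Let $d=d(G)$ and $1\le s\le W(1)$, and let $s_1=Cs\log N$ for a large constant $C$. In one pass with $\tilde O(s)$ bits, we can compute a profile $\hat d$ such that, with probability $1-1/(2N)$, both $G\in\mathcal G(\hat d)$ and $E_{s_1}(\hat d)\lesssim E_s(d)$.*

*Proof.* Let $\nu(x)$ be the number of nodes of degree at least $x$. For all powers of two $x\le N$ and $z\le N^2$, sample nodes pairwise independently at rate $1/z$. Run Lemma 1 on the sample with $\eta=1/4$ and $B=40s$. At the end, let $Q$ count the sampled nodes with $\tilde d\ge x$. Record $Q$ if $z=1$, and $z(2Q+40)$ otherwise. Take the median of $O(\log N)$ repetitions, and let $\hat\nu(x)$ be the least median over $z$.

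When the sketch is correct, $Q$ includes every sampled node of degree at least $x$. The record is then certainly at least $\nu(x)$ if $z=1$ or $\nu(x)\le40z$. Otherwise it is at least $\nu(x)$ with probability $9/10$, by Chebyshev's inequality.

Next consider $z=[k(x)/x]$. Condition (2) holds with probability $9/10$, and then $\tilde d(u)\ge x$ forces $\deg(u)\ge x/2$. Also with probability $9/10$, at most $10\nu(x/2)/z$ such nodes are sampled. After taking medians, with probability $1-1/(2N)$, every $x$ satisfies
$$\nu(x)\le\hat\nu(x)\le20\,\nu(x/2)+40\,k(x)/x.\tag{7}$$

Let $\hat d$ have $\hat\nu(x)$ entries equal to $2x$, for each $x$. A node with degree in $[x,2x)$ can be given its own entry $2x$, so $G\in\mathcal G(\hat d)$.

For $a\ge1$, the definition of $W$ and (F1) give
$$\nu(x/2)\frac{4x^2}{2x+a}\le16W(a),\qquad \frac{k(x)}x\cdot\frac{4x^2}{2x+a}\le4k(x)\min(1,x/a)\le4k(a).$$
Hence $W_{\hat d}\le C\log N\cdot W$. So a pair $(a,b)$ admissible for $(\hat d,s_1)$ is admissible for $(d,s)$.

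For such a pair, $\min(bx,k(x))\le k(a)$ for every $x$. This follows from $ab\le k(a)$ when $x\le a$, and from monotonicity when $x>a$. By (7) and (F2),
$$aS_{\hat d}(b)\le a\sum_x2x\min(b,\hat\nu(x))\lesssim aS(b)+a\,k(a)\lesssim E_s(d),$$
where the last step is Lemma 2. ∎

**Theorem 2.** *Given only $N$, $s\ge1$ and $0<\varepsilon<1$, one pass with $\tilde O(s/\varepsilon^7)$ bits returns $\hat\Delta$ and $R$ such that, for every graph and every order, with probability at least $1-1/N$,*
$$|\hat\Delta-\Delta|\le\varepsilon\Delta+R\qquad\text{and}\qquad R\le E_s(d(G)).$$
*Thus $\big[\frac{\hat\Delta-R}{1+\varepsilon},\frac{\hat\Delta+R}{1-\varepsilon}\big]$ is a confidence interval valid on all streams.*

*Proof.* Let $\lambda=\varepsilon^{-1}\log^cN$ for a large constant $c$, and let $s_2=\lambda^3s_1$. Store the first $\lfloor s_2\rfloor$ edges. If these are the whole graph, answer exactly with $R=0$.

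In parallel, run Lemma 5. Independently, run Algorithm 1 with the cap $B$ for budget $s_2$, for every tuple $(i,j,z,k_1,k_2)$ of powers of two up to $N^{O(1)}$. There are only $O(\log^5N)$ tuples. Repeat this whole family $O(\log N)$ times, each time with its own $\theta$. The memory is $\tilde O(s_2/\varepsilon^4)$.

Suppose $M>s_2$, and condition on a successful $\hat d$. Then $W_{\hat d}(1)\ge W_{d(G)}(1)\ge M>s_2$, so Theorem 1 applies to $(\hat d,s_2)$. In each repetition, add the outputs of the samplers that (4) prescribes for $(\hat d,s_2)$. Return the median of these sums, together with
$$R=\varepsilon^{-1}E_{s_2}(\hat d)\log^{c_1}N.$$
The samplers are independent of $\hat d$, so the error bound fails with probability at most $1/(2N)$. Finally, (F4) and Lemma 5 give $E_{s_2}(\hat d)\lesssim E_s(d(G))/\lambda$. Hence $R\le E_s(d(G))$ when $c$ is large enough. ∎

The final calculation also takes little memory. The profile $\hat d$ is stored as $O(\log N)$ counts, and restricting $a$ and $b$ to powers of two evaluates (1) within a factor of 4, which suffices.

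## 5 The Best Sample Size

### 5.1 The lower bound

We use the following theorem of Chakrabarti, Khot and Sun [17]. Suppose $t\ge2$ players hold subsets of $\{1,\dots,m\}$. Either the sets are pairwise disjoint, or they all share exactly one element and are otherwise pairwise disjoint. If the players speak once each in order, then distinguishing the two cases with a small constant error probability takes $\Omega(m/t)$ bits in total.

**Theorem 3.** *There is an absolute constant $c_2$ with the following property. Let $d$ be a profile with $2\sum_vd_v\le N$, and let $1\le s\le W(1)$. Suppose a one-pass algorithm achieves*
$$|\hat\Delta-\Delta|\le\Delta/10+E_s(d)/\log^{c_2}N$$
*with probability $2/3$ on every stream of every graph in $\mathcal G(17d)$. Then it uses $\tilde\Omega(s)$ bits.*

*Proof.* **Parameters.** There is a proper pair $(a,b)$ of value $\gtrsim E$. Indeed, if an optimal pair $(a_0,b_0)$ is not proper, then $E<a_0^2b_0\le a_0k(a_0)$, and Lemma 2 supplies one.

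Put $\gamma=S(b)/b\ge a$. By (6), some power of two $y\le a$ has $yV(y)\gtrsim aW(a)$. Define
$$t=2\lfloor a/y\rfloor,\qquad a'=ty\in[a,2a],\qquad b'=\lfloor b/a\rfloor a'\in[b/2,2b],\qquad m=\left\lfloor\frac{V(y)}{2b'y}\right\rfloor.$$
Then
$$\frac{m+1}{t^2}\ge\frac{yV(y)}{16a^2b}\gtrsim\frac{W(a)}{ab}\ge s.\tag{8}$$
We may assume that $m/t^2$ exceeds a large constant, since otherwise $s\lesssim1$.

**The stream.** A *block* is a disjoint union of $\lfloor b/a\rfloor$ copies of $K_{a',a'}$, so it has $2b'$ nodes. Split its edges into $t$ spanning $y$-regular layers. Fix $m$ node-disjoint blocks. The players act in order, and player $\ell$ inserts layer $\ell$ of every block whose index is in that player's set.

The last player then *queries* one block. For each copy of $K_{a',a'}$ in it, the player adds $\lfloor\gamma\rfloor$ new nodes and joins them to all $2a'$ nodes of the copy. The construction uses at most $2\sum_vd_v$ node names.

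**The degrees.** By concavity, $S(r)\ge\gamma\min(r,b)$ for every $r$. The degree vector is bounded by a sum of four vectors, listed below with a bound on the sum of their $r$ largest entries.

| Source | Entries | Bound |
|---|---|---|
| One layer of every block | at most $y$, total at most $V(y)$ | $S(r)$, by (F2) |
| The common block, if any | at most $2\gamma$, on at most $4b$ nodes | $8S(r)$ |
| Query edges at block nodes | at most $\gamma$, on at most $4b$ nodes | $4S(r)$ |
| Query edges at new nodes | at most $4\gamma$, total at most $4b\gamma$ | $4S(r)$ |

Hence every such graph lies in $\mathcal G(17d)$.

**The triangles.** Blocks are bipartite, and new nodes are pairwise nonadjacent. So each triangle consists of a new node and an inserted edge of its copy. If $f$ players hold the queried block, then $\Delta=fb'y\lfloor\gamma\rfloor$.

For the common block, this equals $T_0=a'b'\lfloor\gamma\rfloor\ge aS(b)/4$. For any other block it is at most $T_0/2$. Choose $c_2$ so that the additive error is at most $T_0/6$. A correct estimate then exceeds $0.73T_0$ in the first case and is below $0.72T_0$ in the second.

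**The protocol.** Suppose the algorithm uses $\mu$ bits. The players run $O(\log N)$ independent copies and pass on the memory states. From the states reached after all layers, the last player tries each of the $m$ queries separately and takes medians. By a union bound, all $m$ answers are correct with high probability, which decides disjointness. Therefore $t\mu\log N=\Omega(m/t)$, and (8) gives $\mu\gtrsim s$. ∎

Some constant slack in the profile is unavoidable. If all $d_v=1$, the graphs in $\mathcal G(d)$ have no triangles at all.

### 5.2 An implication of Theorems 2 and 3

Inverting (1) gives the memory needed for a target error $T>0$:
$$\Psi_d(T)=\max\left\{\frac{W(a)}{ab}\;:\;1\le a\le b,\ \ aS(b)\ge T\right\}.$$

**Corollary 1.** *Let $2\sum_vd_v\le N$. For error $\Delta/10+T$ with probability $2/3$, one pass with $\tilde O(1+\Psi_d(T))$ bits suffices on $\mathcal G(d)$, and $\tilde\Omega(\Psi_d(T))$ bits are necessary on $\mathcal G(17d)$. If all entries of $d$ are at least 17, the complexity on $\mathcal G(d)$ itself is $\tilde\Theta(1+\Psi_d(T))$.*

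*Proof.* If $s>\Psi_d(T)$, then $E_s(d)<T$. So Theorem 2 and (F3) give the upper bound.

At $s=\Psi_d(T)$ we have $E_s\ge T$. By (F4), dividing $s$ by $\log^{3c_2}N$ raises $E_s$ to at least $T\log^{c_2}N$. If the new budget is below 1 there is nothing to prove, and otherwise Theorem 3 applies.

The scaling in (F4) also gives $\Psi_d(T/\lambda)\le\lambda^3\Psi_d(T)$. Hence multiplying $d$ by a constant changes $\Psi_d(T)$ by at most a constant factor. For the last claim, apply the lower bound to $d/17$. ∎

**Corollary 2.** *Fix $\tau>2$ and a sufficiently large constant $C=C(\tau)$. Consider graphs whose $r$-th largest degree is at most $C(n/r)^{1/(\tau-1)}$ for all $r$, with $N$ a large constant multiple of $n$. Let $D=n^{1/(\tau-1)}$ and $T\ge D$. The one-pass memory needed for error $\Delta/10+T$ is*
$$\tilde\Theta\big(1+n\,(D/T)^{\rho}\big),\qquad \rho=\begin{cases}\dfrac{\tau(\tau-1)}{2\tau-3},&2<\tau\le3,\\[2ex] \dfrac{\tau-1}{\tau-2},&\tau\ge3.\end{cases}$$

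*Proof.* Put $\beta=\tau-1$ and $\beta'=\min(\beta,2)$, and let $d_r=(n/r)^{1/\beta}$ for $r\le n$. Summation gives
$$S(b)=\Theta\big(D\min(b,n)^{1-1/\beta}\big),\qquad W(a)=\tilde O\big(na^{1-\beta'}\big)$$
for $a,b\ge1$, and the bound on $W$ is tight for $a\le D$. The class lies between $\mathcal G(17d)$ and $\mathcal G(C'd)$ for a constant $C'$, so it suffices to evaluate $\Psi_d(T)$.

Every feasible pair has $ab^{1-1/\beta}=\Omega(T/D)$ and objective $\tilde O(n/(a^{\beta'}b))$. We claim that
$$a^{\beta'}b\ge\big(ab^{1-1/\beta}\big)^\rho.$$
If $\beta\le2$, both sides have total degree $\beta+1$, and the claim follows from $\rho\ge\beta$ and $a\le b$. If $\beta\ge2$, the right side is $a^\rho b$ with $\rho\le2$. This proves the upper bound.

Equality holds at $a=b$ in the first case and at $a=1$ in the second. Choose such a pair with $ab^{1-1/\beta}$ a suitable constant multiple of $T/D$. Whenever $n(D/T)^\rho$ exceeds a large constant, this pair has $a\le D$ and $b\le n$. It is then feasible and attains the bound. ∎

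### 5.3 Comparison with PES and the Jayaram–Kallaugher algorithm

NES, PES and the algorithm of [2] share one feature. They count a triangle only if its first edge was stored, and they store every edge at the same rate.

Let $2<\tau<3$ and $T=n$. Take $a=b=\Theta(n^{(\tau-2)/(2\tau-3)})$, large enough that $aS(a)\ge8n$. Since $\tau<3$, we have $a^2\le S(a)$ for large $n$. Insert one complete block from Theorem 3, query it, and add a disjoint matching of $n$ edges.

This graph belongs to the class of Corollary 2. It has $\Theta(n)$ triangles, at least $2n$ in number, and their first edges lie in a set of $O(a^2)$ edges. The three algorithms therefore need rate $\Omega(a^{-2})$ and store $\Omega(n/a^2)$ edges. The optimum in Corollary 2 is $\tilde\Theta(n/a^\tau)$.

**Table 2. Memory for power-law degrees and $T=n$.**

| Exponent $\tau$ | NES, PES and [2] need | RES uses (optimal up to logarithms) |
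|---|---|---|
| $2<\tau<3$ | $n^{1/(2\tau-3)}$ | $n^{(\tau-1)(3-\tau)/(2\tau-3)}$ |
| $2.25$ | $n^{2/3}$ | $n^{5/8}$ |
| $2.5$ | $n^{1/2}$ | $n^{3/8}$ |
| $2.75$ | $n^{2/5}$ | $n^{7/40}$ |

On this class, the guarantees of [5], [8] and [9] are no better than the middle column.

## 6 Conclusion and Discussion

One pass can return an error bar that is valid on every stream, and formula (1) gives its optimal length. A single algorithm attains the bound for all degree sequences. It does so by sampling an edge according to how many edges its endpoint has already received.

Optimality here is in the worst case over a majorization class. Graphs with exactly a prescribed degree sequence may be easier, and we do not determine their complexity. We have not optimized the logarithmic factors or the power of $\varepsilon$, and we report no experiments. Unlike PES, RES is not exactly unbiased, because ranks near a level boundary can be misplaced. It remains open whether an unbiased sampler attains (1).
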